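\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\EWA}{\widehat\beta^{\rm EWA}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Pen}{Pen}

\title{On the Admissible Temperatures of the Exponentially Weighted Aggregate with the Laplace Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian linear regression, the Exponentially Weighted Aggregate (EWA) with the Laplace prior is a family of estimators indexed by a temperature. It starts at the lasso and passes through the Bayesian lasso. We ask which of its members are admissible for the prediction loss. For every design and every penalty level, the EWA is admissible if and only if its temperature is an integer multiple of the Bayesian one. At these temperatures it is a proper Bayes rule. At all others its risk can be lowered by a fixed amount, simultaneously for all regression vectors. For orthonormal designs we determine the logarithmic order of this amount, and we dominate the EWA by an estimator that has the risk of the lasso on sparse vectors. The classification extends to the nuclear-norm prior, and to any other norm, apart from a discrete set of penalty levels.
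\end{abstract}

\noindent\textit{MSC:} Primary 62C15; secondary 62J07.\\
\textit{Keywords:} admissibility, Bayesian lasso, exponential weights, Gaussian mixtures, zeros of entire functions, trace regression.

\section{Introduction}

We consider the regression model
\begin{equation}\label{model}
y=\X\beta^\star+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2\mathbf I_n),
\end{equation}
where $\X$ is a nonzero deterministic $n\times p$ matrix, $\sigma$ is known and $\beta^\star\in\R^p$ is unknown. No relation between $n$ and $p$ is assumed. Estimators are compared through the prediction loss $\ell_n(\beta,\beta^\star)=\frac1n\|\X(\beta-\beta^\star)\|_2^2$. Given a penalty level $\lambda>0$ and a temperature $\tau>0$, the pseudo-posterior and the exponentially weighted aggregate are
\begin{equation}\label{ewa}
\widehat\pi_n(\beta)\propto\exp\Big\{-\frac1\tau\Big(\frac1{2n}\|y-\X\beta\|_2^2+\lambda\Pen(\beta)\Big)\Big\},
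\qquad \EWA=\int\beta\,\widehat\pi_n(\beta)\dd\beta .
\end{equation}
Unless stated otherwise $\Pen(\beta)=\|\beta\|_1$, which corresponds to the Laplace prior. As $\tau\to0$ the fit tends to that of the lasso. At $\tau=\sigma^2/n$ the EWA is the posterior mean of the Bayesian lasso \cite{PC}.

The choice of temperature has been studied mainly through rates of convergence. The classical oracle inequalities for exponential weights require it to be high enough \cite{LB,DT}; see \cite{HRW} for a recent result of this kind with random design. The Laplace prior calls for a low temperature instead. Its posterior contracts too slowly at $\tau=\sigma^2/n$ \cite{CSV}, whereas Dalalyan, Grappin and Paris \cite{DGP} proved that the EWA obeys the sharp oracle inequality of the lasso with an extra term $2p\tau$. Their bound is smallest at $\tau=0$, which led them to ask what a positive temperature is good for. They pointed to the smoothness of the EWA as a function of the data.

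Smoothness has a decision-theoretic meaning. An admissible estimator of a Gaussian mean is a generalised Bayes rule, hence real analytic \cite{Sacks,Brown,SC}, and so the lasso is inadmissible. Any positive temperature removes this obstruction, since the EWA is real analytic. It is also known that least squares estimators with a convex penalty are admissible up to a universal multiplicative constant \cite{CGZ}. As far as we know, exact admissibility of the EWA has not been examined, apart from the evident case $\tau=\sigma^2/n$. We therefore ask:
\begin{description}
\item[Q1.] At which temperatures is the EWA with the Laplace prior admissible?
\item[Q2.] When it is not, how much can be gained without losing anywhere?
\item[Q3.] Does the answer depend on the design, or on the choice of the $\ell_1$-norm?
\end{description}

We show that the admissible temperatures are exactly
\[
\sigma^2/n,\quad 2\sigma^2/n,\quad 3\sigma^2/n,\quad\ldots
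\]
whatever the design and the value of $\lambda$. The reason is as follows. Put $k=n\tau/\sigma^2$ and let $Z$ be the normalising constant of $\widehat\pi_n$, seen as a function of the data. The EWA has the form of a Bayes rule whose marginal density is proportional to $Z^k$. For integer $k$ this power is a Gaussian location mixture. For other $k$ it cannot be one, because such mixtures are entire functions and, as we prove, $Z$ always has a simple complex zero. This obstruction has a visible effect on the risk. For orthonormal designs, a fixed non-integer $k$ and the usual choice of $\lambda$, the risk can be lowered everywhere by $p^{1-o(1)}\sigma^2/n$.

Several ingredients are borrowed. The link between generalised Bayes rules and Laplace transforms is in \cite{Brown,SC}. Which powers of a Laplace transform are again Laplace transforms is the question behind the index set of an exponential dispersion model \cite{Jor}, where complex zeros are a familiar obstruction. Writing an integer power of a marginal density as an integral over replicas is a known computational device \cite{DGR,Bal}. The function $Z$ was studied by contour integration in \cite{Mic}, with the aim of approximating it.

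Section~\ref{sec:not} fixes the notation. Section~\ref{sec:adm} answers Q1, and Section~\ref{sec:size} treats Q2 for orthonormal designs. Trace regression and general norms are the subject of Section~\ref{sec:matrix}. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} contains the remaining proofs.

\section{Notation}\label{sec:not}

We write $\N=\{1,2,\ldots\}$ and use the standardised temperature and threshold
\[
k=n\tau/\sigma^2,\qquad \alpha=\lambda\sqrt n/\sigma .
\]
For $u,v\in\C^r$ we set $u\cdot v=\sum_ju_jv_j$, without conjugation, and $u^2=u\cdot u$. A zero of an entire function on $\C^r$ is \emph{simple} if the gradient does not vanish there.

Let $r={\rm rank}(\X)$ and identify the range of $\X$ isometrically with $\R^r$. The projection $z$ of $y/\sigma$ on this range is sufficient, and has law $\mathcal N(\theta,\mathbf I_r)$ with $\theta=\X\beta^\star/\sigma$. We identify an estimator $\widetilde\beta$ with $\widetilde\delta=\X\widetilde\beta/\sigma$, and use the normalised risk
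\[
R(\theta,\widetilde\delta)=\E_\theta\|\widetilde\delta-\theta\|_2^2=\frac n{\sigma^2}\,\E\,\ell_n(\widetilde\beta,\beta^\star).
\]
An estimator is admissible if no other has a risk that is nowhere larger and somewhere smaller.

Let $\Pen$ be a norm, and let $\Pi$ be the law of $\X\beta/\sigma$ when $\beta$ has density proportional to $e^{-\lambda\Pen(\beta)/\tau}$. Define
\begin{equation}\label{Z}
Z(z)=\int e^{-(z-\mu)^2/(2k)}\,\Pi({\rm d}\mu),\qquad q=Z^k\Big/\int_{\R^r}Z^k .
\end{equation}
The function $Z$ is entire on $\C^r$. On $\R^r$ it is positive, integrable and, by Pr\'ekopa's theorem, log-concave. Hence $q$ is a well-defined log-concave density. Differentiating \eqref{Z} shows that the EWA is
\begin{equation}\label{tweedie}
\delta(z)=z+\nabla\log q(z).
\end{equation}
Since $Z$ is log-concave and $e^{z^2/(2k)}Z(z)$ is log-convex, we have $0\preceq\nabla\delta\preceq\mathbf I_r$.

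Finally, $\phi$ is the standard Gaussian density. For a prior $G$ on $\theta$, we denote by $f_G=\phi*G$ the marginal density of $z$ and by $\delta_G=z+\nabla\log f_G$ the Bayes rule. For any estimator $\widetilde\delta$ with finite Bayes risk,
\begin{equation}\label{regret}
\int\{R(\theta,\widetilde\delta)-R(\theta,\delta_G)\}\,G({\rm d}\theta)=\int\|\widetilde\delta-\delta_G\|_2^2\,f_G .
\end{equation}
Here and below we consider only estimators that are functions of $z$. By the Rao--Blackwell theorem, this is no restriction.

\section{Admissibility of the EWA with the Laplace prior}\label{sec:adm}

Our main result needs no condition on the design.

\begin{theorem}\label{th:main}
Let the data follow model \eqref{model}, and let $\delta$ be the EWA with the Laplace prior for some $\lambda,\tau>0$.
\begin{enumerate}
\item[(a)] If $k\in\N$, the EWA is the posterior mean for a proper log-concave prior, and it is admissible.
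\item[(b)] If $k\notin\N$, there are an estimator $\widetilde\delta$ and a number $\varepsilon>0$ such that
\[
R(\theta,\widetilde\delta)\le R(\theta,\delta)-\varepsilon\qquad\text{for all }\theta\in\R^r .
\]
\end{enumerate}
\end{theorem}

The remainder $2p\tau$ in the oracle inequality of \cite{DGP} is below the risk $r\sigma^2/n$ of least squares only if $k<1/2$. Thus the EWA is inadmissible whenever that inequality is informative, and indeed along the whole path between the lasso and the Bayesian lasso. The theorem can also be read with the estimator held fixed. Formula \eqref{ewa} does not involve $\sigma$, and it defines an admissible rule precisely for the noise variances $n\tau,\ n\tau/2,\ n\tau/3,\ldots$

The proof of the first claim exhibits the prior, so we give it here.

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Draw $(\beta^1,\ldots,\beta^k)$ from the probability density proportional to
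\[
\exp\Big\{-\frac\lambda\tau\sum_{i=1}^k\Pen(\beta^i)-\frac1{2n\tau}\sum_{i=1}^k\|\X(\beta^i-\bar\beta)\|_2^2\Big\},
\qquad\bar\beta=\frac1k\sum_{i=1}^k\beta^i ,
\]
and set $\beta^\star=\bar\beta$. This prior on $\beta^\star$ is log-concave. Since $k/(n\tau)=1/\sigma^2$,
\[
\frac1{2\sigma^2}\|y-\X\bar\beta\|_2^2+\frac1{2n\tau}\sum_i\|\X(\beta^i-\bar\beta)\|_2^2=\frac1{2n\tau}\sum_i\|y-\X\beta^i\|_2^2 .
\]
Given $y$, the vectors $\beta^i$ are therefore independent with density $\widehat\pi_n$, and $\E[\beta^\star\mid y]=\EWA$. The Bayes risk is finite. By \eqref{regret}, an estimator whose risk is nowhere larger must equal $\delta$ almost everywhere.
\end{proof}

\begin{rem}
Apart from log-concavity, this argument applies to any proper prior in place of the Laplace prior. In particular, aggregating fixed vectors $f_j$ with the weights $\exp\{-\|y-f_j\|_2^2/(4\sigma^2)\}$ of \cite{DT} corresponds to $k=2$. That aggregate is thus a Bayes rule for a prior on the midpoints $(f_i+f_j)/2$.
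\end{rem}

The second claim of the theorem follows at once from the next two propositions.

\begin{prop}\label{pr:crit}
Let $\Pen$ be any norm. Put $d=\inf_G\|f_G-q\|_{L^1}$ and $v_q^2=\int\|z\|_2^2\,q(z)\dd z$.
\begin{enumerate}
\item[(a)] There are a universal constant $c_0>0$ and a measurable map $g$ from $\R^r$ to its unit ball such that
\[
R(\theta,\delta+\gamma g)\le R(\theta,\delta)-\gamma^2\qquad\text{for all }\theta\in\R^r\text{ and }0\le\gamma\le c_0d/v_q .
\]
\item[(b)] We have $d>0$ if $Z$ has a simple zero and $k\notin\N$. The same holds if $Z$ has a zero and $k$ is irrational.
\end{enumerate}
\end{prop}

\begin{prop}\label{pr:zero}
For the Laplace prior, any $\X\ne0$ and any $\lambda,\tau>0$, the function $Z$ has a simple zero in $\C^r$.
\end{prop}

The existence of some zero is easy to prove, but it only rules out irrational $k$. To find a simple one, we send the data to infinity along the normal cone of an edge of the dual polytope of the lasso. In this limit the problem becomes one-dimensional, even if $p>n$ and the columns of $\X$ are not in general position.

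\section{Size of the improvement for orthonormal designs}\label{sec:size}

In this section $\X^\top\X=n\mathbf I_p$, and we use the coordinates $\theta=\sqrt n\,\beta^\star/\sigma$. The letters $c$, $C$ and $\alpha_0$ denote positive constants that depend only on $k$. The largest uniform gain over the EWA is
\[
\mathcal D=\sup_{\widetilde\delta}\inf_\theta\{R(\theta,\delta)-R(\theta,\widetilde\delta)\}.
\]
It vanishes when $k\in\N$.

\begin{theorem}\label{th:gap}
If $k\notin\N$ and $\alpha\ge\alpha_0$, then
\[
p\,e^{-C\alpha\log\alpha}\le\mathcal D\le p\,e^{-c\alpha\log\alpha}.
\]
\end{theorem}

In each coordinate, the zeros of $Z$ lie beyond the threshold, in the region $|\re z|>\alpha$. One might therefore expect a gain of order $e^{-\alpha^2/2}$ per coordinate, but the true gain is much larger. For the usual choice $\alpha\asymp\sqrt{\log p}$ it gives $\mathcal D=p^{1-o(1)}$.

A uniform gain can be exchanged for a much larger gain in a chosen region. We give two examples. The first concerns the bias that the $\ell_1$-penalty creates at large coefficients.

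\begin{theorem}\label{th:max}
Let $p=1$, and let $M$ be the infimum of $\sup_\theta R(\theta,\widetilde\delta)$ over all estimators whose risk nowhere exceeds that of the EWA. If $k\in\N$, then $M=1+\alpha^2$. If $k\notin\N$ and $\alpha\ge\alpha_0$, then
\[
c\,\alpha\log\alpha\le M\le C\alpha\log\alpha .
\]
\end{theorem}

The second concerns sparse vectors. Let $\delta_0$ be the lasso with the same $\lambda$, that is, soft thresholding at level $\alpha$.

\begin{theorem}\label{th:sparse}
Let $k\notin\N$, $\alpha\ge\alpha_0$ and $\alpha\log\alpha\le c\log p$. There is an estimator $\widetilde\delta$ such that $R(\theta,\widetilde\delta)\le R(\theta,\delta)-p^{2/3}/2$ for every $\theta\in\R^p$. Moreover, if $\theta$ has at most $p/\alpha^7$ nonzero entries, then
\[
R(\theta,\widetilde\delta)\le R(\theta,\delta_0)+1/p,\qquad\text{whereas}\qquad R(\theta,\delta)\ge c\,p/\alpha^4 .
\]
\end{theorem}

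Take for instance $\alpha=\sqrt{2\log p}$, with $p$ large, and an $s$-sparse vector with $1\le s\le p/\alpha^7$. At $k=0.99$ or $k=1.01$, the risk can be brought down from at least $cp/\log^2p$ to $O(s\log p)$, with a strict gain at every other vector. At $k=1$ or $k=2$, any gain forces a loss somewhere. This contrast concerns exact domination. If a very small loss is tolerated, large gains are possible at integer temperatures too, as the estimator $\delta_2$ of Section~\ref{ss:max} shows.

\section{Admissibility in the matrix case}\label{sec:matrix}

In trace regression one observes $y_i={\rm Tr}(\X_i^\top\mathbf B^\star)+\xi_i$, where $\mathbf B^\star\in\R^{m_1\times m_2}$. This is model \eqref{model} with $p=m_1m_2$, and the matrix EWA of \cite{DGP} is \eqref{ewa} with the nuclear norm as penalty. The next result covers this estimator, as well as the aggregates built on the group-lasso and SLOPE norms.

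\begin{theorem}\label{th:norm}
Let $\Pen$ be any norm and $\X\ne0$. There is a set $\mathcal E\subset(0,\infty)$, depending only on $\Pen$ and $\X$ and without accumulation points in $(0,\infty)$, with the following properties.
\begin{enumerate}
\item[(a)] If $k\in\N$, the EWA is admissible.
\item[(b)] If $k$ is irrational, or if $k\notin\N$ and $\lambda^2/\tau\notin\mathcal E$, the conclusion of Theorem \ref{th:main}(b) holds.
\item[(c)] For the nuclear norm with $m_1=m_2$ and ${\rm rank}(\X)=m_1m_2$, one can take $\mathcal E=\varnothing$.
\end{enumerate}
\end{theorem}

A general norm has no polyhedral structure to exploit. We use instead that $Z$, suitably rescaled, solves the heat equation with $\lambda^2/\tau$ as the time variable. In one variable, it is classical that the heat flow splits a multiple zero into simple ones, arranged like the roots of a Hermite polynomial. In several complex variables this can fail, and the proof has to select a zero at which it does not.

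\section{Conclusions}\label{sec:concl}

The EWA with the Laplace prior is admissible exactly at the integer multiples of the Bayesian temperature, and uniformly improvable at all other temperatures. Its smoothness alone is therefore not enough to make it admissible.

Three points remain open. First, the map $g$ in Proposition~\ref{pr:crit} comes from a minimax theorem, and we have no closed form for it. Second, the bounds of Section~\ref{sec:size} are for fixed $k$, so they do not quantify the gain when $k$ tends to zero or to an integer. Third, we know of no norm for which the exceptional set of Theorem~\ref{th:norm} is needed, but we have not proved that it can always be taken empty.

\section{Proofs}\label{sec:proofs}

We use Hurwitz's theorem repeatedly in the following form. If holomorphic functions of one variable converge locally uniformly to a function with a simple zero, then they eventually have a simple zero.

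\subsection{Proof of Proposition \ref{pr:crit}}

(a) Let $\mathcal B$ be the set of measurable maps from $\R^r$ to its unit ball. It is convex and weak$^*$ compact in $L^\infty$. For $g\in\mathcal B$ and a finitely supported prior $G$, put
\[
\Gamma(g,G)=\int\E_\theta\big[g(z)\cdot(\theta-\delta(z))\big]\,G({\rm d}\theta).
\]
This function is affine in each argument. It is weak$^*$ continuous in $g$, because $\delta$ is Lipschitz. By \eqref{tweedie},
\[
\Gamma(g,G)=\int g\cdot(\nabla f_G-f_G\nabla\log q)=\int g\cdot\nabla(f_G/q)\;q .
\]
Every log-concave density satisfies the Cheeger inequality \cite{KLS,Bob}: for smooth $u\in L^1(q)$,
\[
\int\|\nabla u\|_2\,q\ge\frac{c_0}{v_q}\int\Big|u-\int uq\Big|\,q .
\]
Taking $u=f_G/q$ gives $\max_g\Gamma(g,G)\ge c_0d/v_q$ for every $G$. By the minimax theorem \cite{Fan}, one $g\in\mathcal B$ satisfies this bound for all $G$, and in particular for all point masses. For $0\le\gamma\le c_0d/v_q$ it follows that
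\[
R(\theta,\delta+\gamma g)-R(\theta,\delta)\le-2\gamma\,\E_\theta[g\cdot(\theta-\delta)]+\gamma^2\le-\gamma^2 .
\]

(b) Suppose that $f_{G_i}\to q$ in $L^1$. The characteristic functions of $G_i$ then converge pointwise to a continuous function. By L\'evy's theorem, $q=f_G$ for some prior $G$. The function $f_G$ is entire, and the identity $Z\nabla f_G=kf_G\nabla Z$ extends from $\R^r$ to $\C^r$.

Let $Z(z_0)=0$. Restrict both functions to the line $\zeta\mapsto z_0+\zeta(x-z_0)$, where $x\in\R^r$. Neither restriction vanishes at $\zeta=1$. Comparing the residues of their logarithmic derivatives at $\zeta=0$ gives
\[
{\rm ord}_0(f_G)=k\;{\rm ord}_0(Z),
\]
so $k$ is rational. If $\nabla Z(z_0)\ne0$, choose $x$ with $\nabla Z(z_0)\cdot(x-z_0)\ne0$. Then ${\rm ord}_0(Z)=1$ and $k\in\N$. \qed

\subsection{Proof of Proposition \ref{pr:zero}}

We start with the one-dimensional statement to which the general case will be reduced.

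\begin{lemma}\label{le:one}
Let $b_j$ be finitely many independent variables with densities proportional to $e^{-|b|+c_jb}$, where $|c_j|<1$. Let $f$ be the density of a nonzero linear combination of them. Then $Z_1(\zeta)=\int e^{-(\zeta-t)^2/2}f(t)\dd t$ has a simple zero in $\C$.
\end{lemma}

\begin{proof}
The moment generating function of $f$ is the reciprocal of a polynomial whose roots are real and of both signs. By partial fractions, $f=f_+$ on $(0,\infty)$ and $f=f_-$ on $(-\infty,0)$. Here $f_+$ is a nonzero finite sum of terms $P(t)e^{-\kappa t}$ with $P$ a polynomial and $\kappa>0$, and $f_-$ is such a sum with $\kappa<0$. In particular, the entire functions $f_+$ and $f_-$ are distinct. Write $Z_1=A+e^{-\zeta^2/2}B$, where
\[
A(\zeta)=\int_\R e^{-(\zeta-t)^2/2}f_+(t)\dd t,\qquad
B(\zeta)=\int_0^\infty e^{-\zeta t-t^2/2}(f_--f_+)(-t)\dd t .
\]
The function $A$ is a sum of the same form as $f_+$, with the same exponents and degrees. Watson's lemma applies to $B$. Hence, as $\zeta\to\infty$ in the sector $|\arg\zeta|\le\pi/3$,
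\[
A(\zeta)\sim C_1\zeta^{a}e^{-\kappa\zeta},\qquad B(\zeta)\sim C_2\zeta^{-b},
\]
for some integers $a,b$, some $\kappa>0$ and $C_1C_2\ne0$. For large $|\zeta|$ in the sector we may therefore write
\[
Z_1=e^{-\zeta^2/2}B\,(1-e^{\Phi}),\qquad\Phi(\zeta)=\zeta^2/2+O(|\zeta|),
\]
with $\Phi$ holomorphic.

Let $\zeta_N=\sqrt{4\pi N}\,e^{i\pi/4}$ for $N\in\N$, so that $\zeta_N^2/2=2\pi iN$. The disc of centre $\zeta_N$ and radius $|\zeta_N|/10$ lies in the sector. On its boundary, $|\zeta^2/2-2\pi iN|\ge|\zeta_N|^2/20$. By Rouch\'e's theorem, for large $N$ the function $\Phi-2\pi iN$ has exactly one zero in the disc, counted with multiplicity. This point is a simple zero of $Z_1$.
\end{proof}

We turn to the general case. After rescaling $z$ and dropping a constant factor,
\begin{equation}\label{rescaled}
Z(z)=\int_{\R^p}\exp\{-\tfrac12(z-\mathbf Ab)^2-\Pen(b)\}\dd b ,
\end{equation}
where $\mathbf A$ is an $r\times p$ matrix of rank $r$ with columns $a_j$, and $\Pen(b)=\|b\|_1$. If $r=1$, Lemma~\ref{le:one} applies directly. Assume that $r\ge2$.

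Choose an edge of the polytope $\{v\in\R^r:\max_j|a_j\cdot v|\le1\}$. Let $e$ be a unit vector parallel to it, and $v$ a point of its relative interior. Put $c_j=a_j\cdot v$ and $J=\{j:|c_j|=1\}$. The vectors $(a_j)_{j\in J}$ span $H=e^\perp$. Changing the signs of columns does not change $Z$, so we assume that $c_j=1$ on $J$. Expanding the square gives
\[
Z(v+z)=e^{-v\cdot z-v^2/2}\,\widetilde Z(z),\qquad
\widetilde Z(z)=\int e^{-(z-\mathbf Ab)^2/2}\prod_je^{-|b_j|+c_jb_j}\dd b .
\]
For $j\in J$ the factor is $e^{-2b_j^-}$, where $b^-$ denotes the negative part. The other factors are integrable. The image under $\mathbf A_J$ of the measure $e^{-2\|b^-\|_1}{\rm d}b$ on $\R^J$ has a density on $H$ proportional to
\[
h(x)=\int_{\{b\in\R^J:\ \mathbf A_Jb=x\}}e^{-2\|b^-\|_1}\dd b .
\]
The fibres have dimension $l=|J|-r+1$. On the fibre over $x$ we have $\sum_jb_j=v\cdot x$. The integrand is therefore at most $\min(1,e^{v\cdot x-\|b\|_1})$, and
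\begin{equation}\label{hbound}
h(x)\le C(1+\|x\|_2)^l .
\end{equation}

Let $u=\mathbf A_J\mathbf 1\in H$ and $T\ge1$. Parametrise the fibre over $Tu+x$ by $b=T(\mathbf 1+w)+\mathbf A_J^\dagger x$, with $w\in\ker\mathbf A_J$. Then
\[
T^{-l}h(Tu+x)=\int_{\ker\mathbf A_J}\exp\big\{-2T\|(\mathbf 1+w+\mathbf A_J^\dagger x/T)^-\|_1\big\}\dd w .
\]
Since $\sum_jw_j=0$, the integrand is at most $C_xe^{-\|w\|_1}$. As $T\to\infty$, it converges almost everywhere to the indicator of $\{w:\mathbf 1+w\ge0\}$, a bounded neighbourhood of the origin in $\ker\mathbf A_J$. Thus $T^{-l}h(Tu+x)$ tends to a positive finite limit that does not depend on $x$.

Now let $W=\sum_{j\notin J}b_ja_j$, with independent $b_j$ as in Lemma~\ref{le:one}, and let $W_H$ be its projection on $H$. For a constant $C>0$ independent of $T$ and $\zeta$,
\[
\widetilde Z(Tu+\zeta e)=C\,\E\Big[e^{-(\zeta-e\cdot W)^2/2}\int_He^{-\|x+W_H\|_2^2/2}\,h(Tu+x)\dd x\Big].
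\]
By \eqref{hbound} and dominated convergence, $T^{-l}\widetilde Z(Tu+\zeta e)$ converges, locally uniformly in $\zeta\in\C$, to a positive multiple of $\E\,e^{-(\zeta-e\cdot W)^2/2}$. Since $\mathbf A$ has rank $r$, some $j\notin J$ has $a_j\cdot e\ne0$. The limit thus has a simple zero by Lemma~\ref{le:one}. By Hurwitz's theorem, so does $\zeta\mapsto Z(v+Tu+\zeta e)$ for large $T$. This proves the proposition, and with it Theorem~\ref{th:main}. \qed

\subsection{Proof of Theorem \ref{th:gap}}\label{ss:gap}

The EWA acts coordinatewise, so we work with $p=1$ until the last paragraph. The constants $c$ and $C$ may change from line to line, and $\alpha$ is assumed large in terms of $k$. Put
\[
S(s)=\int_0^\infty e^{-st-kt^2/2}\dd t,\qquad
L(z)=\int_\R e^{zt-\alpha|t|-kt^2/2}\dd t=S(\alpha-z)+S(\alpha+z),
\]
and $F=(L/L(0))^k$. The substitution $\mu=kt$ in \eqref{Z} gives $q\propto\phi F$ and $\delta=F'/F$. On the real line $F$ is even and $F\ge1$.

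Let $\psi(z)=z-\delta(z)$. This function is odd and $0\le\psi'\le1$. Integrating the $t$-derivative of the integrand of $L$, as in \cite{DGP}, shows that $\psi(z)/\alpha$ is the pseudo-posterior mean of $\sgn(t)$. Hence $|\psi|\le\alpha$, and $\psi(z)\to\alpha$ as $z\to\infty$. Stein's formula \cite{Stein} gives the first equality in
\begin{equation}\label{stein}
R(\theta,\delta)=1+\E_\theta[\psi^2-2\psi']\le1+\alpha^2=\lim_{\theta\to\infty}R(\theta,\delta).
\end{equation}

Next let $\eta(t)=e^{-kt^2/2}$. Two integrations by parts give $(\alpha^2-z^2)L(z)=2\alpha(1+W(z))$, where
\[
W(z)=\int e^{zt}w(t)\dd t,\qquad w(t)=e^{-\alpha|t|}\Big(\sgn(t)\,\eta'(t)-\frac{\eta''(t)}{2\alpha}\Big).
\]
We have $|w(t)|\le Ce^{-\alpha|t|}\min(1,|t|+1/\alpha)$, so $|W|\le C\alpha^{-2}$ on the disc $|z|\le3\alpha/4$. On this disc,
\begin{equation}\label{factor}
F(z)=\Big(1-\frac{z^2}{\alpha^2}\Big)^{-k}\Big(\frac{1+W(z)}{1+W(0)}\Big)^k\qquad\text{and}\qquad|F(z)|\le C .
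\end{equation}
Cauchy's estimates then yield
\begin{equation}\label{small}
\delta(z)=\frac{2kz}{\alpha^2-z^2}+O(\alpha^{-3}),\qquad\delta'(z)=O(\alpha^{-2})\qquad(|z|\le\alpha/2).
\end{equation}
In particular $z/2\le\psi(z)\le z$ on $[0,\alpha/2]$, and $\psi\ge1$ on $[2,\infty)$. Since $(\log\phi F)'=-\psi$, it follows that $1\le\int\phi F\le C$ and $v_q\le C$.

For a Gaussian mixture, the even Taylor coefficients of $f_G/\phi=\int e^{z\theta-\theta^2/2}G({\rm d}\theta)$ are nonnegative. The first lemma shows that $F$ loses this property at an order $O(\alpha)$.

\begin{lemma}\label{le:neg}
If $k\notin\N$, there is an even $j\le C\alpha$ such that $F^{(j)}(0)/j!\le-c\,\alpha^{-j-1}$.
\end{lemma}

\begin{proof}
For $\re s>0$ we have $|S(s)|\le S(0)$. We also have $\re S(s)>0$: as a function of the imaginary part of $s$, it is proportional to the convolution of a Cauchy and a Gaussian density. The principal power $L^k=\sum_ja_jz^j$ is therefore holomorphic on $|z|<\alpha$, and bounded there uniformly in $\alpha$. It is even and has real coefficients.

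Let $\mu_\alpha$ be the finite signed measure with mass $a_j\alpha^je^{-j/\alpha}$ at the point $j/\alpha$, for $j\ge0$. For real $x$,
\[
\int e^{-ixt}\mu_\alpha({\rm d}t)=L\big(\alpha e^{-(1+ix)/\alpha}\big)^k\longrightarrow S(1+ix)^k\qquad(\alpha\to\infty),
\]
and the convergence is bounded. So $\mu_\alpha$ converges to the real tempered distribution $\mu$ whose Fourier transform is $S(1+ix)^k$.

Suppose that $\mu$ is nonnegative. By Bochner's theorem it is then a finite measure. A characteristic function that is analytic at the origin extends to a maximal horizontal strip, and the purely imaginary boundary points of this strip are singular \cite[Theorem 7.1.1]{Luk}. But $S$ is entire and positive on $\R$, so $S^k$ is analytic near every real point. Hence $S^k$ extends to an entire function.

On the other hand, $S$ has a zero. Otherwise, being of order at most two, it would be the exponential of a quadratic polynomial, which contradicts $S(s)\sim1/s$ at $+\infty$. This zero is simple, because $sS-kS'=1$. Comparing residues as in Proposition~\ref{pr:crit}(b) gives $k\in\N$, a contradiction.

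There is thus a smooth compactly supported $\chi$, with $0\le\chi\le1$ and depending only on $k$, such that $\mu(\chi)<0$. For large $\alpha$ we get $\mu_\alpha(\chi)\le-c$. This sum involves only indices $j\le C\alpha$, so one of them satisfies $a_j\alpha^j\le-c/\alpha$. That index is even. We conclude by noting that $L(0)\le1$.
\end{proof}

\begin{lemma}\label{le:low}
If $k\notin\N$, then $c_0d/v_q\ge e^{-C\alpha\log\alpha}$.
\end{lemma}

\begin{proof}
Expanding in Legendre polynomials shows that, for a universal $K\ge2$, the coefficients of any polynomial $P$ of degree at most $N\ge1$ are bounded by $K^N\|P\|_{L^1(-1,1)}$.

Fix a prior $G$ and let $D=(f_G-q)/\phi$. We have $|(f_G/\phi)(z)|\le e^{|z|^2/2}$ on $\C$. Together with \eqref{factor}, this shows that $D$ is holomorphic and bounded by $C$ on $|z|\le2K$. On $[-1,1]$, it thus differs from its Taylor polynomial of degree $N$ by at most $C(2K)^{-N}$. For the index $j$ of Lemma~\ref{le:neg} and every $N\ge j$, we obtain
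\[
c\,\alpha^{-j-1}\le D^{(j)}(0)/j!\le CK^N\|f_G-q\|_{L^1}+C2^{-N}.
\]
Take for $N$ a large enough multiple of $\alpha\log\alpha$, so that the last term is at most half the left-hand side. Then $\|f_G-q\|_{L^1}\ge e^{-C\alpha\log\alpha}$ for all $G$. Since $v_q\le C$, the lemma follows.
\end{proof}

For the converse we use moment matching, a standard tool for Gaussian mixtures \cite{GV}. The point to prove is that the first $c\alpha$ derivatives of $F$ at zero are the moments of a positive measure.

\begin{lemma}\label{le:up}
There is a finitely supported prior $G$ with $f_G\ge c\phi$ and $\int(\delta-\delta_G)^2f_G\le e^{-c\alpha\log\alpha}$.
\end{lemma}

\begin{proof}
Let $V_b$ be a gamma variable of shape $b$ and unit scale, and let $Y$ be an independent standard Gaussian variable. Denote by $\nu_b$ the law of $\sqrt{2V_b}\,Y/\alpha$. Its moment generating function is $(1-z^2/\alpha^2)^{-b}$, and $\nu_1$ has density $\frac\alpha2e^{-\alpha|t|}$.

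Let $P\ne0$ be a nonnegative polynomial of degree at most $2N$. Then $Q(x)=\E P(\sqrt{2x}\,Y/\alpha)$ is a polynomial of degree at most $N$, nonnegative for $x\ge0$. The Gauss quadrature with $N+1$ nodes for the law of $V_b$ is exact for both $Q$ and $xQ$. Its nodes are the eigenvalues of the tridiagonal matrix with diagonal entries $2i+b$ and off-diagonal entries $\sqrt{i(i+b-1)}$, $i\le N$. They therefore lie in $(0,4N+3b]$. For $b\ge k$ this gives
\begin{equation}\label{ratio}
\nu_{b+1}(P)=\E[V_bQ(V_b)]/b\le(3+4N/k)\,\nu_b(P).
\end{equation}
Define a linear functional on polynomials by $\mathcal L(t^j)=F^{(j)}(0)$. Expand $(1+W)^k$ in \eqref{factor} as a binomial series. Use the bounds $|\binom ki|\le(k+1)^i$ and $|w(t)|\,{\rm d}t\le(C/\alpha)\nu_1({\rm d}t)$, and then \eqref{ratio}:
\[
(1+W(0))^k\mathcal L(P)\ge\nu_k(P)-\sum_{i\ge1}(C/\alpha)^i\nu_{k+i}(P)\ge\nu_k(P)\Big(1-\sum_{i\ge1}(CN/\alpha)^i\Big).
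\]
The right-hand side is positive for $N=\lfloor c\alpha\rfloor$ with $c$ small. So the Hankel matrix $(\mathcal L(t^{i+j}))_{0\le i,j\le N}$ is positive definite. Gauss quadrature for $\mathcal L$ now provides a finitely supported probability measure $\rho$ with moments $F^{(j)}(0)$ for $j\le2N$. We may symmetrise it, since $F$ is even. By \eqref{factor}, its moment of order $2N$ is at most $C(2N)!\,(2/\alpha)^{2N}\le1$.

Put $a=\alpha^{1/4}$ and
\[
\widetilde F(z)=\int_{[-a,a]}e^{z\theta}\rho({\rm d}\theta),\qquad G({\rm d}\theta)\propto e^{\theta^2/2}\mathbf 1_{[-a,a]}(\theta)\,\rho({\rm d}\theta).
\]
Then $f_G\propto\phi\widetilde F$ and $\delta_G=\widetilde F'/\widetilde F$. The moment bound gives $|\widetilde F^{(j)}(0)-F^{(j)}(0)|\le a^{j-2N}$ for $j<2N$, and $|\widetilde F^{(j)}(0)|\le a^{j-2N}$ for $j\ge2N$. Bounding the Taylor remainder of $F$ through \eqref{factor}, we get for complex $|z|\le2\alpha^{3/4}$
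\[
|\widetilde F(z)-F(z)|\le a^{-2N}e^{2\alpha}+C(4\alpha^{-1/4})^{2N}\le e^{-c\alpha\log\alpha}.
\]
By Cauchy's estimates and $F\ge1$, it follows that $|\delta_G-\delta|\le e^{-c\alpha\log\alpha}$ on $I=[-\alpha^{3/4},\alpha^{3/4}]$. Outside $I$ we use $|\delta_G-\delta|\le a+|z|$. As $G$ is supported in $[-a,a]$, this region contributes at most $e^{-c\alpha^{3/2}}$ to the integral.

Finally, $I$ carries at least half the mass of $f_G$, and $\widetilde F\le C$ on $I$. Hence $\int\phi\widetilde F\le C$. By symmetry $\widetilde F\ge\widetilde F(0)\ge1/2$ on $\R$, so $f_G\ge c\phi$.
\end{proof}

Return to general $p$. Apply the estimator of Proposition~\ref{pr:crit}(a) in each coordinate. By Lemma~\ref{le:low}, this gives the lower bound on $\mathcal D$. For the upper bound, average the risk difference over the product prior $G^{\otimes p}$, and use \eqref{regret} and Lemma~\ref{le:up}. \qed

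\subsection{Proof of Theorem \ref{th:max}}\label{ss:max}

The integer case follows from Theorem~\ref{th:main}(a) and \eqref{stein}. Assume that $k\notin\N$.

\emph{Lower bound.} Let the risk of $\widetilde\delta$ be nowhere larger than that of $\delta$, and take $G$ from Lemma~\ref{le:up}. By \eqref{regret}, $\int(\widetilde\delta-\delta_G)^2f_G\le\int(\delta-\delta_G)^2f_G$. Since $f_G\ge c\phi$, we obtain
\[
\int(\widetilde\delta-\delta)^2\phi\le e^{-\theta^2}\qquad\text{for }\theta=\sqrt{c\,\alpha\log\alpha}.
\]
The likelihood ratio of $\mathcal N(\theta,1)$ to $\mathcal N(0,1)$ has second moment $e^{\theta^2}$. The Cauchy--Schwarz inequality thus gives $|\E_\theta(\widetilde\delta-\delta)|\le1$. Also $\E_\theta\delta\le1$, by \eqref{small} and $|\delta(z)|\le|z|$. Therefore $R(\theta,\widetilde\delta)\ge(\theta-2)^2$.

\emph{Upper bound.} By Lemma~\ref{le:low}, the estimator $\delta_1=\delta+\gamma g$ with $\gamma=e^{-C\alpha\log\alpha}$ gains $\gamma^2$ everywhere. Put $\varepsilon=\gamma^2/(2\alpha^2)$ and
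\[
u(z)=\frac\varepsilon2\int_0^z\exp\Big(\frac12\int_x^z\psi\Big)\dd x,\qquad\text{so that}\quad 2u'=u\psi+\varepsilon .
\]
Recall that $z/2\le\psi(z)\le z$ on $[0,\alpha/2]$. On this interval $u(z)\le\frac\varepsilon2ze^{z^2/4}$, and $u(z)\ge\frac\varepsilon2e^{(z^2-1)/8}$ when $z\ge1$. The first positive solution $t$ of $u=\psi$ therefore satisfies $3\le t\le C\sqrt{\alpha\log\alpha}$.

Let $\psi_2$ be the odd function equal to $\psi-u$ on $[0,t]$ and to zero on $[t,\infty)$. It is Lipschitz and $|\psi_2|\le t$. On $[0,t]$,
\[
(\psi_2^2-2\psi_2')-(\psi^2-2\psi')=u(u-\psi)+\varepsilon\le\varepsilon .
\]
On $(t,\infty)$ the left-hand side is negative, since $\psi\ge3/2$ and $\psi'\le1$ there. By Stein's formula, $\delta_2=z-\psi_2$ satisfies $R(\theta,\delta_2)\le R(\theta,\delta)+\varepsilon$. It also satisfies $R(\theta,\delta_2)\le(1+t)^2$.

Take $\widetilde\delta=\alpha^{-2}\delta_1+(1-\alpha^{-2})\delta_2$. Convexity of the loss and \eqref{stein} give $R(\theta,\widetilde\delta)\le R(\theta,\delta)-\varepsilon$ and $R(\theta,\widetilde\delta)\le2+(1+t)^2$ for all $\theta$. \qed

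\subsection{Proof of Theorem \ref{th:sparse}}

For $c$ small and $\alpha_0$ large, the assumptions imply that $p$ is large and $\alpha\le\log p$. They also imply, by Lemma~\ref{le:low}, that we may take $\gamma=p^{-1/8}$ in Proposition~\ref{pr:crit}(a). Let $\delta_1$ be the resulting rule, applied in each coordinate. Write $R$, $R_0$ and $R_1$ for the risks of $\delta$, $\delta_0$ and $\delta_1$ at $\theta$. Then $R_1\le R-p^{3/4}$.

Let $U$ be the Stein risk estimate of $\delta$ minus that of $\delta_0$, so that $\E U=R-R_0$. Define $\widetilde\delta=\delta_0$ if $U>2p^{2/3}$, and $\widetilde\delta=\delta_1$ otherwise. The statistic $U$ is a sum of $p$ independent terms bounded by $\alpha^2+2$. Hoeffding's inequality gives
\[
\mathbf P(|U-\E U|\ge p^{2/3})\le\exp(-p^{1/4}).
\]
The losses of $\delta_0$ and $\delta_1$ are sums of independent terms bounded by $(|z_j-\theta_j|+\alpha+1)^2$. Their standard deviations are thus at most $C\alpha^2\sqrt p$, and their $L^2$ norms at most $C\alpha^2p$. In particular, the event above contributes at most $1/p$ to either risk.

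If $\E U\le p^{2/3}$, then $\widetilde\delta=\delta_1$ outside this event, and $R(\theta,\widetilde\delta)\le R_1+1/p$. If $\E U>p^{2/3}$, we bound the loss of $\widetilde\delta$ by the larger of the two losses:
\[
R(\theta,\widetilde\delta)\le\max(R_0,R_1)+C\alpha^2\sqrt p\le R-p^{2/3}+C\alpha^2\sqrt p .
\]
In both cases $R(\theta,\widetilde\delta)\le R-p^{2/3}/2$.

Now let $\theta$ have $s\le p/\alpha^7$ nonzero entries. In one coordinate, $\delta$ is nondecreasing and $\delta(1)\ge k/\alpha^2$ by \eqref{small}. Each zero entry therefore contributes at least $c\alpha^{-4}$, and $R\ge cp\alpha^{-4}$. The usual bounds for soft thresholding give $R_0\le pe^{-\alpha^2/2}+s(1+\alpha^2)$. Hence $\E U\ge3p^{2/3}$. Then $\widetilde\delta=\delta_0$ outside the event above, and $R(\theta,\widetilde\delta)\le R_0+1/p$. \qed

\subsection{Proof of the results in the matrix case}

The proof of Theorem~\ref{th:main}(a) applies to any norm, which gives Theorem~\ref{th:norm}(a).

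Let $\Pi_0$ be the law of $\X b/\sqrt n$ when $b$ has density proportional to $e^{-\Pen(b)}$. Up to a rescaling of $z$ and a constant factor, $Z$ equals
\[
Z_t(z)=t^{-r/2}\int e^{-(z-\mu)^2/(2t)}\,\Pi_0({\rm d}\mu)\qquad\text{at }t=\lambda^2/\tau .
\]
This function is holomorphic in $(t,z)$ for $\re t>0$, and $\partial_tZ_t=\frac12\Delta Z_t$. Let $\mathcal E$ be the set of $t>0$ for which $Z_t$ has no simple zero. In view of Proposition~\ref{pr:crit}, claim (b) follows if we show that, for each $t>0$, the function $Z_t$ has a zero and some punctured neighbourhood of $t$ avoids $\mathcal E$. Fix $t>0$.

\emph{Step 1: zeros exist.} We have $|Z_t(z)|\le t^{-r/2}e^{\|z\|_2^2/(2t)}$. If $Z_t$ had no zero, the Borel--Carath\'eodory inequality would make $\log Z_t$ a polynomial of degree at most two. Then $\Pi_0*\mathcal N(0,t\mathbf I_r)$ would be Gaussian. This is impossible, since $\int e^{u\cdot\mu}\Pi_0({\rm d}\mu)=\infty$ for large $u$.

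\emph{Step 2: zeros stay away from $\R^r$.} Let $x,y\in\R^r$. The ratio $Z_t(x+iy)/Z_t(x)$ is a nonzero multiple of $\E\,e^{iy\cdot\mu/t}$, where the law of $\mu$ is proportional to $e^{-(x-\mu)^2/(2t)}\Pi_0({\rm d}\mu)$. Log-concavity of $Z_t$ means that this law has covariance at most $t\mathbf I_r$. Hence $|\E\,e^{iy\cdot\mu/t}|\ge1-\|y\|_2^2/(2t)$, and every zero has $\|y\|_2^2\ge2t$.

\emph{Step 3: choice of a zero.} For $0<\varepsilon\le1$, let $z_0=x_0+iy_0$ minimise $\varepsilon\|x\|_2^2+\|y\|_2^2$ over the zeros $x+iy$ of $Z_t$. The minimum is bounded by a number $K$ independent of $\varepsilon$. Put $\omega=\varepsilon x_0-iy_0$. By Step 2,
\[
\re(\omega\cdot\omega)=\varepsilon^2\|x_0\|_2^2-\|y_0\|_2^2\le\varepsilon K-2t .
\]
We fix $\varepsilon$ so small that this is negative. Then $\omega\cdot\omega\ne0$.

Let $P$ be the lowest nonzero homogeneous term in the Taylor series of $Z_t$ at $z_0$, and let $l\ge1$ be its degree. The differential at $z_0$ of the minimised function is $w\mapsto2\re(\omega\cdot w)$. So on any compact subset of the half-space $\{\re(\omega\cdot w)<0\}$, the function $s^{-l}Z_t(z_0+sw)$ has no zero when $s>0$ is small. It converges to $P$ as $s\to0$. A locally uniform limit of zero-free holomorphic functions is zero-free or identically zero, so $P$ has no zero in the half-space. By homogeneity, $P$ vanishes only on $\{\omega\cdot w=0\}$. Thus $P(w)=C_0(\omega\cdot w)^l$ with $C_0\ne0$.

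\emph{Step 4: the zero splits.} Expand $Z$ in a joint Taylor series at $(t,z_0)$, and replace each $\partial_t$ by $\frac12\Delta$. As $s\to0$, locally uniformly in $w$,
\[
s^{-l}Z_{t\pm s^2}(z_0+sw)\longrightarrow\sum_{j\ge0}\frac{(\pm\Delta/2)^jP(w)}{j!}=C_0\,a^l\,{\rm He}_l\Big(\frac{\omega\cdot w}a\Big),\qquad a^2=\mp\,\omega\cdot\omega\ne0 .
\]
Here ${\rm He}_l$ is the Hermite polynomial of degree $l$, whose roots are simple. Apply Hurwitz's theorem on the line $w=\zeta\bar\omega$. It shows that $t\pm s^2\notin\mathcal E$ for all small $s>0$, which proves (b).

For (c), use the form \eqref{rescaled}, in which $\mathbf A$ is now invertible. Let $m=m_1=m_2$ and $\mathbf B_0={\rm diag}(1,\ldots,1,0)$. The subdifferential of the nuclear norm at $\mathbf B_0$ is $\{{\rm diag}(1,\ldots,1,s):|s|\le1\}$. Hence, as $T\to\infty$,
\[
\Pen(T\mathbf B_0+\mathbf U)-\Pen(T\mathbf B_0)\longrightarrow{\rm Tr}(\mathbf B_0^\top\mathbf U)+|\mathbf U_{mm}| ,
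\]
and the left-hand side is at most $\Pen(\mathbf U)$ in absolute value. In the variable $x=\mathbf A\mathbf U$, the limit reads $v\cdot x+\kappa|e\cdot x|$ for some vector $v$, unit vector $e$ and $\kappa>0$. By dominated convergence, locally uniformly in $\zeta$,
\[
e^{T(m-1)}Z(T\mathbf A\mathbf B_0+v+\zeta e)\longrightarrow Ce^{-\zeta\,v\cdot e}\int e^{-(\zeta-s)^2/2-\kappa|s|}\dd s,\qquad C>0 .
\]
The limit has a simple zero by Lemma~\ref{le:one}. By Hurwitz's theorem, so has $Z$. \qed

\end{document}
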